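# Limits of Contractive Koopman Learning with a System-Independent Kernel: Worst-Case Risk and Sharp Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known decay certificate makes the Koopman operator contractive in a weighted supremum norm. We ask how far this property can be carried over to a reproducing kernel Hilbert space (RKHS) whose continuous kernel is chosen without knowing the system. The systems act on the unit ball of $\mathbb R^d$, $d\ge2$, satisfy $|f(x)|\le\alpha|x|$ with $\alpha<1$, and may be arbitrarily stiff. We measure the risk under the uniform distribution and normalize it by an observable that reads a state coordinate. If norm-bounded operators attain risk $\varepsilon^2$ for all invertible systems in a $C^s$ ball, then rank $\exp(\varepsilon^{-c})$ is necessary, whatever the kernel. Rank $\exp(\varepsilon^{-C})$ suffices for a suitable kernel, and polynomial rank suffices without the norm bound. We also locate two thresholds for exact invariance. An RKHS invariant under the whole $C^s$ ball consists of functions that are constant for $|x|\le\alpha^{\lceil(2s-1)/(d-1)\rceil}$, and this radius is exact. For systems whose $j$-th derivatives are bounded by $Me^{\tau j^2}$, an invariant RKHS containing the state coordinates exists if $\tau<2\log(1/\alpha)/(d-1)$, and does not exist if $\tau$ exceeds this value.

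## I. Introduction

A learned Koopman model of a stable system should itself be stable. This can be enforced by parameterizing stable matrices [3] or by weighting the space of observables [1], [4]. Tang [1] observed that a known weight $w$ with $w\circ f\le\alpha w$ makes the Koopman operator a contraction on a space of weighted continuous functions. The operator is then learned on a weighted RKHS by reduced rank regression [2]. The estimate is *assumed* to be contractive in the RKHS norm [1, Assumption 4], and the errors of prediction and of the Lyapunov function are bounded in terms of its risk. With $m$ snapshots, the risk exceeds the empirical risk by roughly $m^{-1/2}$ at most. This leaves open how small the risk of a contraction can be, and whether a better kernel would justify the assumption.

Much is known for particular kernels. Gaussian and related spaces on $\mathbb R^d$ admit only affine dynamics [5], whereas Sobolev spaces are invariant under smooth diffeomorphisms [6]. Colbrook et al. [7] characterize invariance for a given kernel and a given system. Tang and Ye [8] replaced the weight by a linear kernel factor. On the resulting Sobolev-type spaces, the spectral radius reflects the decay rate under a restriction on anisotropy [9]. For arbitrary kernels, the closest result we know is that of Schölpple and Steinwart [10]: a smoothness class fits into an RKHS with bounded kernel only if it has about $d/2$ derivatives. That obstruction disappears for smoother systems.

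Here we prove lower bounds for *every* continuous kernel chosen independently of the system, in dimension $d\ge2$ and at every finite order of smoothness $s\ge2$. For uniformly distributed states, the worst-case normalized risk of norm-bounded models of rank $m$ decays no faster than a power of $1/\log m$, even if the kernel depends on $m$ (Theorem 1). A rate of this form is attained, and without the norm bound the rate is polynomial (Proposition 1). Thus no weight, kernel, regularizer or sharper concentration inequality gives the contractive estimator of [1] a polynomial risk bound over a $C^s$ class.

We then determine when one RKHS can be invariant under all systems of a given smoothness with the certificate $|f(x)|\le\alpha|x|$. The obstructions (Theorem 2) and the constructions (Theorem 3) match, apart from one endpoint. They have a common cause: a Hilbert space loses $(d-1)/2$ derivatives at each time step. The lower bounds use stiff systems, which a decay certificate does not exclude.

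Several tools are borrowed. The gain from oscillation is Hörmander's estimate [11]. Using spherical averages to force regularity on a bounded Hilbert space representation is an idea of Lafforgue [12]. The integration by parts in Lemma 3 is familiar from superposition operators [13]. Sobolev spaces whose order varies along orbits are standard in hyperbolic dynamics [14].

*Notations:* The Euclidean norm of a vector or tensor is $|\cdot|$. We regard $D^jf(x)$ as a linear map on $(\mathbb R^d)^{\otimes j}$, and $\|D^jf\|$ is the supremum of its operator norm. The unit sphere $S$ carries the uniform probability measure $du$. Sobolev spaces are written $H^\sigma$. Positive constants $c,C$ may change from line to line.

## II. Preliminaries

### A. Systems, Kernels, and Risk

Let $\Omega$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, with uniform distribution $\mathcal P$. Fix $\alpha\in(0,1)$ and $M>0$, and put
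$$\nu=(d-1)/2,\qquad a=\log(1/\alpha).$$

**Assumption 1.** The system $x[t+1]=f(x[t])$ satisfies $|f(x)|\le\alpha|x|$ on $\Omega$.

This is the certificate of [1] for the weights $w(x)=|x|^p$.

**Definition 1.** For an integer $s\ge2$, the class $\mathcal F_s$ consists of the $C^s$ maps satisfying Assumption 1 with $\|D^jf\|\le M$ for $2\le j\le s$. For $\tau>0$, the class $\mathcal G_\tau$ consists of the smooth maps satisfying Assumption 1 with $\|D^jf\|\le Me^{\tau j^2}$ for all $j\ge2$. We call $f$ *invertible* if it is a diffeomorphism onto its image.

In both classes, $\|Df(0)\|\le\alpha$ and $\|Df\|\le\alpha+M$.

**Assumption 2.** The real kernel $k$ on $\Omega$ is continuous and positive semidefinite. It may depend on the class, the accuracy and the sample size, but not on $f$ or the data.

This includes all weighted kernels $w(x)w(y)k(x,y)$ with continuous $w$. We write $\mathcal H$ for the RKHS and $k_x=k(x,\cdot)$. The space is separable, and we complexify it when convenient. As in [1], [2], the risk of a bounded operator $\hat A$ on $\mathcal H$ is
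$$\rho_f(\hat A)=\mathbb E_{x\sim\mathcal P}\|\hat A^*k_x-k_{f(x)}\|^2 .$$
By the reproducing property,
$$\|\hat Ah-h\circ f\|_{L^2(\mathcal P)}\le\|h\|\,\rho_f(\hat A)^{1/2},\qquad h\in\mathcal H.\tag{1}$$
Scaling $k$ scales the risk, so a normalization is needed. We ask that (1) certify the prediction of one state coordinate.

**Definition 2.** An *$\varepsilon$-readout* is a function $g\in\mathcal H$ with $|g(x)-x_1|\le\varepsilon$ on $\Omega$. Given $g$, an operator $\hat A$ is an *$\varepsilon$-model* of $f$ if $\|g\|^2\rho_f(\hat A)\le\varepsilon^2$.

### B. Ridge Maps

For $u,v\in S$ and $\phi:[-1,1]\to\mathbb R$ with $\phi(0)=0$ and $0<\phi'\le\alpha$, define
$$f_{u,v,\phi}(x)=\phi(u\cdot x)\,v .$$
This map satisfies Assumption 1, and $\|D^jf_{u,v,\phi}\|=\sup|\phi^{(j)}|$. If it belongs to one of our classes, it is a uniform limit of invertible members of that class. Indeed, take an orthogonal matrix $O$ with $Ou=v$, and let $\delta\downarrow0$ in $O[\phi(u\cdot x)u+\delta(x-(u\cdot x)u)]$.

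Fix a Gevrey cutoff $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$, with $|\chi^{(j)}|\le C^j(j!)^2$. For $t_0\in(0,1]$ and $\omega\ge1$, set
$$\xi_{\omega,\theta}(t)=\chi(t/t_0)\cos(\omega\log t+\theta),$$
extended by zero to $t\le0$. Since $|\partial_t^jt^{i\omega}|\le j!\,(\omega/t)^j$, Leibniz's rule gives
$$|\xi_{\omega,\theta}^{(j)}|\le C^j(j!)^2(\omega/t_0)^j.\tag{2}$$

### C. Oscillatory Averages

**Fact 1** (Hörmander [11]). Let $b\in C_c^\infty(\mathbb R^n\times\mathbb R^n)$. Let $\Psi$ be real and smooth, with $\det\partial_x\partial_y\Psi\ne0$ on the support of $b$. Then for $\omega\ge1$ the integral operator with kernel $b\,e^{i\omega\Psi}$ has norm at most $C\omega^{-n/2}$ on $L^2(\mathbb R^n)$.

**Lemma 1.** Let $b\in C^\infty([-1,1])$ have support in $(0,1]$. For $\omega\ge1$, the operator
$$(T_\omega h)_{u'}=\int_Sb(u'\cdot u)\,(u'\cdot u)^{-i\omega}h_u\,du$$
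has norm at most $C\omega^{-\nu}$ on $L^2(S;\mathcal H)$, where $C$ depends only on $b$ and $d$.

*Proof.* Take tangent vectors $p\perp u$ and $p'\perp u'$. The mixed Hessian of $\log(u\cdot u')$ on this pair is $(z\cdot p')/(u\cdot u')^2$, where $z=(u\cdot u')p-(p\cdot u')u$. Note that $z\perp u'$. If the Hessian vanishes for all $p'$, then $z=0$, and hence $p=0$. Fact 1 with $n=d-1$ and a partition of unity give the scalar estimate. Expanding in an orthonormal basis of $\mathcal H$ gives the general case. ∎

## III. Risk of Norm-Bounded Koopman Models

### A. Lower Bound on the Rank

**Theorem 1.** Let $s\ge2$ and $\gamma>0$. There are $c,\varepsilon_0>0$, depending only on $d,s,\alpha,M,\gamma$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $k$ be any continuous kernel with an $\varepsilon$-readout $g$. Suppose that every invertible $f\in\mathcal F_s$ has an $\varepsilon$-model of norm at most $\gamma$. Then every $\varepsilon$-model $\hat A$ of the linear system $f(x)=\alpha x$ satisfies
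$$\operatorname{rank}\hat A\ge\exp(\varepsilon^{-c}).$$

The proof uses the models to produce oscillating functions of very small norm. A bounded number of time steps squares their frequency, and the number of available steps is of order $\log(1/\varepsilon)$.

*Proof.* Rescale $k$ so that $\|g\|=1$. Put
$$\lambda=\alpha/2,\qquad \Delta=1+\log(1/\lambda),\qquad q=\lceil4s/\nu\rceil,$$
$$Z=c_1\log(1/\varepsilon),\qquad t_0=e^{-Z},\qquad I_n=[-Z+n\Delta,\,0],\qquad\omega_j=\varepsilon^{-2^j/(6s)}.$$
The constant $c_1$ is fixed in Step 4, and no earlier constant depends on it.

*Step 1: Models and waves.* The map $x\mapsto k_x$ is uniformly continuous. An $\varepsilon$-model of one system is therefore a $2\varepsilon$-model of all uniformly nearby systems. Consider a compact family of uniform limits of invertible members of $\mathcal F_s$. By a finite covering, it has models $\hat A_f$ that depend measurably on $f$ and satisfy
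$$\|\hat A_f\|\le\gamma,\qquad\|\hat A_fh-h\circ f\|_{L^2(\mathcal P)}\le2\varepsilon\|h\|.\tag{3}$$
In polar coordinates, every $E\in L^2(\mathcal P)$ satisfies
$$\int_S\int_{-Z}^0|E(e^zu)|^2\,dz\,du\le e^{dZ}\|E\|_{L^2(\mathcal P)}^2.\tag{4}$$

The *trace* of $h\in L^2(S;\mathcal H)$ is $p_h(u,z)=h_u(e^zu)$. We call $h$ a *wave* of frequency $\omega$ on $I_n$, with *error* $\eta$ and *cost* $\kappa$, if
$$\int_S\|p_h(u,z)-e^{i\omega z}\|_{L^2(I_n)}\,du\le\eta,\qquad\varepsilon\|h\|\le\kappa .$$
The mean trace $\bar p_h(z)=\int_Sp_h(u,z)\,du$ is then within $\eta$ of $e^{i\omega z}$ in $L^2(I_n)$.

*Step 2: The first wave.* Let $\delta=c_0(t_0/\omega_0)^s$ and
$$f_\theta(x)=\lambda x+\delta\,\xi_{\omega_0,\theta}(|x|)\,(1,0,\dots,0).$$
By (2), the second term has $C^s$ norm at most $Cc_0$. For small $c_0$, each $f_\theta$ is thus an invertible member of $\mathcal F_s$. For all $u$, set
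$$h_u=\frac1{\pi\delta}\int_0^{2\pi}e^{-i\theta}\hat A_{f_\theta}g\,d\theta .$$
The function $\hat A_{f_\theta}g$ is within $3\varepsilon$ of the first component of $f_\theta$ in $L^2(\mathcal P)$. Substituting that component in the integral gives exactly $|x|^{i\omega_0}$ for $|x|\ge t_0$. By (4), $h$ is a wave of frequency $\omega_0$ on $I_0$, with
$$\eta,\ \kappa\le Ce^{(d+s)Z}\,\varepsilon\,\omega_0^s.\tag{5}$$

*Step 3: Two operations on waves.* Fix a smooth probability density $\psi$ supported in $[-3/4,-1/4]$. The variable $u'\cdot u$ has a smooth positive density on $(-1,1)$ that does not depend on $u'$. We can therefore choose $b$ in Lemma 1 so that $y=\log(u'\cdot u)$ carries $b(u'\cdot u)\,du$ to $\psi(y)\,dy$.

Given $h$, a frequency $\omega'$, and a profile $\phi$ whose ridge maps lie in $\mathcal F_s$, define
$$h'=T_{\omega'}\tilde h,\qquad\tilde h_u=\int_S\hat A_{f_{u,v,\phi}}h_v\,dv .$$
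By Lemma 1, $\|h'\|\le C\omega'^{-\nu}\|h\|$. If each $\hat A_fh_v$ is replaced by $h_v\circ f$, the trace of $h'$ becomes
$$\int\psi(y)\,e^{-i\omega'y}\,\bar p_h\big(\log\phi(e^{z+y})\big)\,dy.\tag{6}$$
Apply (3) and (4) for each fixed pair $(u,v)$, and then integrate over the pairs. This shows that the true trace differs from (6) by at most $Ce^{dZ/2}\varepsilon\|h\|$ in $L^1(S;L^2(I_0))$.

Now let $h$ be a wave of frequency $\omega\ge1$ on $I_n$. If $z\in I_{n+1}$ and $y\in[-1,0]$, then $e^{z+y}\ge t_0$ and $z+y+\log\lambda\in I_n$.

(a) *Lowering the cost.* Take $\phi(t)=\lambda t$ and $\omega'=\omega$. Then (6) is a convolution with a kernel of $L^1$ norm one, and it sends $e^{i\omega z}$ to $\lambda^{i\omega}e^{i\omega z}$. Hence $\lambda^{-i\omega}h'$ is a wave of frequency $\omega$ on $I_{n+1}$, with
$$\eta'\le\eta+Ce^{dZ/2}\kappa,\qquad\kappa'\le C\omega^{-\nu}\kappa .$$

(b) *Raising the frequency.* Let $\omega'\ge\omega+1$, $\delta=c_0(t_0/\omega')^s$, and
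$$\phi_\theta(t)=\lambda t\exp\big(\delta\,\xi_{\omega'-\omega,\theta}(t)\big).$$
For small $c_0$, (2) shows that the ridge maps of $\phi_\theta$ lie in $\mathcal F_s$. Also $\delta\le1/4$ and $\delta\omega\le1$. Average the resulting $h'$ against $e^{-i\theta}d\theta/2\pi$. After the shift $\theta\mapsto\theta-(\omega'-\omega)(z+y)$, the average of (6) becomes
$$e^{i(\omega'-\omega)z}\int\Gamma(y)\,\bar p_h(z+y+\log\lambda)\,dy,$$
where
$$\Gamma(y)=\frac1{2\pi}\int_0^{2\pi}\psi_\omega(y-\delta\cos\theta)\cos\theta\,d\theta,\qquad\psi_\omega(y)=\psi(y)e^{-i\omega y}.$$
The function $\Gamma$ is supported in $[-1,0]$. Since $\cos\theta$ has mean zero, $\|\Gamma\|_{L^1}\le\delta\|\psi_\omega'\|_{L^1}\le C\delta\omega$. On the other hand,
$$\Big|\int\Gamma(y)e^{i\omega y}dy\Big|=\frac1{2\pi}\int_0^{2\pi}\sin(\delta\omega\cos\theta)\cos\theta\,d\theta\ge\frac{\delta\omega}3 .$$
Dividing by $\lambda^{i\omega}\int\Gamma(y)e^{i\omega y}dy$ gives a wave of frequency $\omega'$ on $I_{n+1}$, with
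$$\eta'\le C\eta+Ce^{dZ/2}\kappa/\delta,\qquad\kappa'\le C\omega'^{-\nu}\kappa/\delta .$$

*Step 4: Iteration.* A *stage* consists of (b) followed by $q-1$ applications of (a). It turns a wave of frequency $\omega_j$ on $I_{jq}$ into a wave on $I_{(j+1)q}$ of any prescribed frequency in $[\omega_{j+1}/2,\omega_{j+1}]$. Since $q\nu\ge4s$, the new wave has
$$\eta'\le C_2\eta+R\,\omega_{j+1}^{s}\kappa,\qquad\kappa'\le R\,\omega_{j+1}^{-3s}\kappa,\qquad R:=C_1e^{(d+s)Z}.$$
We take $C_1$ at least as large as the constant in (5).

Let $J=\lfloor(Z-\Delta)/(q\Delta)\rfloor$. Choose $c_1$, and then $\varepsilon_0$, so small that $R\le\omega_0$ and $(1+C_2)^J\le\omega_0/4$. By (5), the first wave has error and cost at most $\omega_0^{1-5s}\le\omega_0^{-4s}$. If $\kappa\le\omega_j^{-4s}=\omega_{j+1}^{-2s}$ before a stage, then after it
$$\kappa'\le\omega_{j+1}^{-4s},\qquad\eta'\le C_2\eta+\omega_0^{-1}.$$
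After $J$ stages, we have a wave on $[-\Delta,0]$ of every frequency $\omega\in[\omega_J/2,\omega_J]$. Its error is at most $1/4$ and its cost is at most $\omega_J^{-4s}$.

*Step 5: Counting dimensions.* Let $\hat A$ be an $\varepsilon$-model of $x\mapsto\alpha x$ of finite rank. For $u\in S$, let $V_u\subset L^2[-1,0]$ be the space of functions $z\mapsto F(e^zu)$ with $F$ in the range of $\hat A$. For each of the final waves,
$$|(\hat Ah_u)(e^zu)-p_h(u,z+\log\alpha)|\le\|h_u\|\,E(e^zu),\qquad E(x):=\|\hat A^*k_x-k_{\alpha x}\|.$$
Apply the Cauchy–Schwarz inequality and (4) with $1$ in place of $Z$. The right side then has norm at most $e^{d/2}\varepsilon\|h\|\le1/4$ in $L^1(S;L^2[-1,0])$. Hence
$$\int_S\operatorname{dist}(e^{i\omega z},V_u)\,du\le1/2 .$$

These distances are at most one. So the projection of $e^{i\omega z}$ onto $V_u$ has squared norm at least $1/2$ on average over $u$. The functions $e^{i\omega z}$ with $\omega\in2\pi\mathbb Z$ are orthonormal, so their squared projections sum to at most $\dim V_u\le\operatorname{rank}\hat A$. Summing over $\omega\in2\pi\mathbb Z\cap[\omega_J/2,\omega_J]$ gives $\operatorname{rank}\hat A\ge\omega_J/30$. Finally, for small $\varepsilon$,
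$$\log\omega_J\ge2^J\ge\tfrac14\,\varepsilon^{-c_1\log2/(q\Delta)}.\qquad∎$$

**Corollary 1.** Consider an estimator that returns an operator of rank at most $m$ from $m$ snapshots, as reduced rank regression does. Let its kernel satisfy Assumption 2, and fix an $\varepsilon$-readout with $\varepsilon\le\varepsilon_0$. Suppose that for every invertible $f\in\mathcal F_s$ the output is, with positive probability, an $\varepsilon$-model of norm at most $\gamma$. Then $\varepsilon\ge(\log m)^{-1/c}$.

### B. Attainable Rates

The next result shows that Theorem 1 is sharp up to the value of $c$, and that the norm bound is responsible for the slow rate.

**Proposition 1.** Let $\gamma>0$ and $0<\varepsilon\le1/2$.

(i) There is a continuous kernel with an $\varepsilon$-readout and with $\dim\mathcal H\le\exp(\varepsilon^{-C})$, for which every $f\in\mathcal F_s$ has an $\varepsilon$-model of norm at most $\gamma$.

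(ii) If $\mathcal H=H^\sigma(\Omega)$ with $\sigma>d/2+1$ and $g(x)=x_1$, then every $f\in\mathcal F_s$ has an $\varepsilon$-model of rank at most $C\varepsilon^{-d}$.

The constants do not depend on $\varepsilon$ or $f$.

*Proof.* A partition of mesh $\delta$ will mean a smooth partition of unity $\{\chi_i\}$ on $\Omega$ with at most $C\delta^{-d}$ members. Each member is $C/\delta$-Lipschitz and is supported within distance $\delta$ of a node $y_i\in\Omega$.

For (ii), take $\hat Ah=\sum_ih(f(y_i))\chi_i$ with mesh $c\varepsilon$. Then $\hat A^*k_x=\sum_i\chi_i(x)k_{f(y_i)}$, and the claim follows because $x\mapsto k_{f(x)}$ is uniformly Lipschitz.

For (i), we construct vector-valued maps $\Phi_j$ that vanish for $|x|\le r_j:=\varepsilon\alpha^{-j/2}$ and are $L_j$-Lipschitz, with $L_j\ge1$. Start with $\Phi_0=g=\operatorname{sign}(x_1)(|x_1|-\varepsilon)_+$. Given $\Phi_j$, take a partition of mesh $\delta_j=c2^{-j}\varepsilon/L_j$ and set
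$$\Phi_{j+1}=\Lambda_j\,(\chi_i)_{i:\,|y_i|>r_j/\alpha},\qquad\Lambda_j=CL_j\delta_j^{-d/2}/\gamma .$$
For small $c$ we have $r_j/\alpha-\delta_j\ge r_{j+1}$, so $\Phi_{j+1}$ vanishes where required.

The matrix $B_j$ with columns $\Phi_j(f(y_i))/\Lambda_j$ has Frobenius norm at most $\gamma$. At the omitted nodes, $\Phi_j(f(y_i))=0$ by Assumption 1. Therefore
$$B_j\Phi_{j+1}(x)=\sum_{\text{all }i}\chi_i(x)\Phi_j(f(y_i)),$$
which is within $2^{-j-1}\varepsilon$ of $\Phi_j(f(x))$.

For some $J\le C\log(1/\varepsilon)$ we have $r_J\ge1$, so that $\Phi_J=0$. For $j<J$, the construction gives $\log(L_{j+1}/\varepsilon)\le C\log(L_j/\varepsilon)$. Hence $\Phi=(\Phi_0,\dots,\Phi_J)$ has at most $\exp(\varepsilon^{-C})$ components.

Take $k(x,y)=\Phi(x)\cdot\Phi(y)$, so that $\|g\|\le1$, and identify $\mathcal H$ with the span of $\Phi(\Omega)$. Let $\hat A^*$ be the block shift with blocks $B_j$, followed by the orthogonal projection onto this span. It has norm at most $\gamma$ and risk at most $\varepsilon^2$. ∎

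## IV. Smoothness Thresholds for Invariant Kernels

We call $\mathcal H$ *invariant* under a class if $A_fg:=g\circ f\in\mathcal H$ for all $g\in\mathcal H$ and all $f$ in the class. Each $A_f$ is then bounded, by the closed graph theorem. No common bound is assumed.

If $f_n\to f$ pointwise and $\|A_{f_n}\|\le\gamma$, then $g\circ f_n\to g\circ f$ weakly. Hence $\|A_f\|$ is lower semicontinuous in $f$, and the $\mathcal H$-valued integrands below are measurable.

### A. Obstructions

Suppose that $\mathcal H$ is invariant under $\mathcal F_s$ or $\mathcal G_\tau$. Fix a real $g\in\mathcal H$, a direction $v\in S$, and $\alpha'\in(0,\alpha)$. Let $\mathcal X$ be the Banach space of functions $\phi$ on $[-1,1]$ with $\phi(0)=0$, normed respectively by
$$\max_{1\le j\le s}\sup|\phi^{(j)}|\qquad\text{or}\qquad\sup_{j\ge1}e^{-\tau j^2}\sup|\phi^{(j)}|.$$
On a small open ball $\mathcal O\subset\mathcal X$ around $t\mapsto(\alpha+\alpha')t/2$, we have $\alpha'<\phi'<\alpha$, and $f_{u,v,\phi}$ lies in the class. So does the linear map $\Pi_ux=\alpha(u\cdot x)u$.

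Apply Baire's theorem on $S\times\mathcal O$. It gives a spherical cap $U_0$, a ball $\{\|\phi-\phi_0\|\le2\delta_0\}\subset\mathcal O$, and $\gamma<\infty$, such that $\|A_{\Pi_u}\|\le\gamma$ and $\|A_{f_{u,v,\phi}}\|\le\gamma$ on their product.

Let $\zeta$ be a smooth probability density supported in $(1/2,1)$. Take its support so close to $1$ that $\|\lambda\phi-\phi_0\|\le2\delta_0$ whenever $\lambda\in\operatorname{supp}\zeta$ and $\|\phi-\phi_0\|\le\delta_0$. Define
$$G(y)=\int g(\lambda yv)\,\zeta(\lambda)\,d\lambda,$$
which is smooth on $(0,1)$. For $u\in U_0$ and $\|\phi-\phi_0\|\le\delta_0$, the function $x\mapsto G(\phi(u\cdot x))$ belongs to $\mathcal H$ and has norm at most $\gamma\|g\|$.

**Lemma 2.** Let $U\subset U_0$ be a cap on which $u\cdot u'\ge\beta\ge1/2$, with normalized measure. There is a constant $C$ such that the following holds for all integers $N\ge1$, all $\omega\ge1$, $t_0\in(0,1]$, and $\delta>0$ with $\delta\sup_\theta\|\xi_{\omega,\theta}\|_{\mathcal X}\le\delta_0$. There is $h\in L^2(U;\mathcal H)$ with
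$$\|h\|\le\delta^{-1}(C\omega^{-\nu})^N.\tag{7}$$
Moreover, if $r\le1$ and $t=r\alpha^{N-1}$ satisfy $\beta^Nt\ge t_0$, then $t^{-i\omega}h_u(ru)$ is an average of values of $G'$ on the set
$$\{\phi_0(t')+\delta\cos\theta:\ \beta^Nt\le t'\le t,\ \theta\in\mathbb R\}\subset[\alpha'\beta^Nt,\ \alpha t].\tag{8}$$

*Proof.* The inclusion in (8) holds because $\phi_0+\delta\xi_{\omega,\theta}\in\mathcal O$. Set
$$h_u^0(x)=\frac1{\pi\delta}\int_0^{2\pi}e^{-i\theta}\,G\big((\phi_0+\delta\xi_{\omega,\theta})(u\cdot x)\big)\,d\theta,$$
so that $\|h_u^0\|\le2\gamma\|g\|/\delta$. For $t'=u\cdot x\ge t_0$, shifting $\theta$ and integrating by parts give
$$h_u^0(x)=t'^{\,i\omega}\,\frac1\pi\int_0^{2\pi}G'(\phi_0(t')+\delta\cos\theta)\sin^2\theta\,d\theta .$$

Let $T$ be the operator on $L^2(U;\mathcal H)$ with kernel $(u'\cdot u)^{-i\omega}$. Lemma 1, with $b=1$ on $[1/2,1]$, gives $\|T\|\le C\omega^{-\nu}$. Put $h^1=Th^0$ and $h^{j+1}=T(u\mapsto A_{\Pi_u}h_u^j)$. Then $h=h^N$ satisfies (7). The last assertion holds for $N=1$ by the formula for $h^0$. It follows for all $N$ by induction, since
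$$h^{j+1}_{u'}(ru')=\int_U(u'\cdot u)^{-i\omega}\,h_u^j\big(\alpha r(u'\cdot u)u\big)\,du.\qquad∎$$

We say that $g$ has *finite order* if $(g(yv)-g(0))/y^p$ has a finite nonzero limit as $y\downarrow0$, for some $v\in S$ and $p>0$. State coordinates have finite order. So does $|x|^p\tilde g(x)$ when $\tilde g$ is continuous and $\tilde g(0)\ne0$. Every weighted RKHS of [1] with $w=|x|^p$ contains such a function.

**Theorem 2.** Let $k$ be a continuous kernel on $\Omega$.

(i) If $\mathcal H$ is invariant under $\mathcal F_s$, then every $g\in\mathcal H$ is constant on the ball $|x|\le\alpha^{N_s}$, where
$$N_s=\Big\lceil\frac{2s-1}{d-1}\Big\rceil .$$

(ii) If $\mathcal H$ is invariant under $\mathcal G_\tau$ and
$$\tau>\tau_*:=\frac{2\log(1/\alpha)}{d-1},$$
then no $g\in\mathcal H$ has finite order.

*Proof.* (i) Let $N=N_s$, so that $s-N\nu\le1/2$. Suppose that $G'(\phi_0(r_0\alpha^{N-1}))\ne0$ for some $r_0\in(0,1)$. Choose a short compact interval $I\subset(0,1)$ around $r_0$, a cap $U$ with $\beta$ close to $1$, and a small fixed $t_0$.

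By (2), Lemma 2 applies with $\delta=c\omega^{-s}$. For large $\omega$ and $r\in I$, the function $G'$ has constant sign and is bounded away from zero on the sets (8). Put $\Lambda_{\omega,u}=\int_Ir^{i\omega}k_{ru}\,dr/r$. By the reproducing property and (7),
$$c\le\Big|\int_U\int_Ir^{-i\omega}h_u(ru)\,\frac{dr}r\,du\Big|\le C\omega^{1/2}\Big(\int_U\|\Lambda_{\omega,u}\|^2du\Big)^{1/2}.$$
Thus $\int_U\|\Lambda_{\omega,u}\|^2du\ge c/\omega$ for all large $\omega$. This contradicts Plancherel's identity,
$$\int_{\mathbb R}\int_U\|\Lambda_{\omega,u}\|^2\,du\,d\omega=2\pi\int_U\int_Ik(ru,ru)\,\frac{dr}r\,du<\infty .$$
Hence $G$ is constant on $(0,\alpha'\alpha^{N-1})$. Let $\zeta$ concentrate at $1$, and then let $\alpha'\uparrow\alpha$. We obtain $g(yv)=g(0)$ for $0\le y\le\alpha^N$, and $v$ was arbitrary.

(ii) Suppose that $(g(yv)-g(0))/y^p\to1$. As $y\downarrow0$,
$$G'(y)=-\frac1y\int\big(g(\lambda yv)-g(0)\big)(\lambda\zeta(\lambda))'\,d\lambda\sim p\,y^{p-1}\int\lambda^p\zeta(\lambda)\,d\lambda .$$
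Since $\nu\tau>a$, we can choose $\tau'<\tau$ and $\beta\in[1/2,1)$ such that $a':=-\log(\alpha\beta)<\nu\tau'$. Take $r=1$, $t_0=e^{-a'N}$ and $\omega=e^{a'N}$. By (2),
$$\|\xi_{\omega,\theta}\|_{\mathcal X}\le C\sup_j\exp(2a'Nj-\tau'j^2)\le C\exp(a'^2N^2/\tau').$$
So Lemma 2 applies with $\delta=c\exp(-a'^2N^2/\tau')$. For large $N$ we have $G'\ge e^{-CN}$ on the set (8), and hence $|h_u(u)|\ge e^{-CN}$. Since $k$ is bounded, (7) gives
$$e^{-CN}\le C^N\exp\big(a'N^2(a'/\tau'-\nu)\big),$$
which fails as $N\to\infty$. ∎

The proof uses only ridge maps. By §II-B and lower semicontinuity, both conclusions also hold if one assumes instead a common bound on $\|A_f\|$ over the invertible members of the class.

### B. Matching Constructions

We first show that composition loses arbitrarily little more than $\nu$ derivatives, even when the Jacobian degenerates.

**Lemma 3.** Let $s\ge2$ be an integer, $1\le\sigma\le s$ and $\mu>\nu$. For $F\in C^s(\Omega;\Omega)$,
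$$\|h\circ F\|_{H^\sigma(\Omega)}\le C\|h\|_{H^{\sigma+\mu}(\Omega)},$$
where $C$ depends on $F$ only through a bound on its $C^s$ norm.

*Proof.* By extension and density, we may take $h$ to be a Schwartz function. For any Schwartz function $q$, let $Q(y)=\sup\{|q(z)|^2:z_i=y\}$. The Sobolev embedding in the other $d-1$ variables gives $\int Q\le C\|q\|_{H^\mu(\mathbb R^d)}^2$.

Let $\tilde Q(y)=\int_{-\infty}^yQ$, and let $\varphi$ be the restriction of $F_i$ to a chord of $\Omega$ parallel to the $j$-th axis. Then
$$\int Q(\varphi)\varphi'^2=\big[\tilde Q(\varphi)\varphi'\big]-\int\tilde Q(\varphi)\varphi''\le C\int Q .$$
Integrating over the chords gives
$$\|(q\circ F)\,\partial_jF_i\|_{L^2(\Omega)}\le C\|q\|_{H^\mu(\mathbb R^d)}.\tag{9}$$

For integer $\sigma$, expand the derivatives of $h\circ F$ by the chain rule. A term with a derivative of $h$ of order $\sigma$ contains a factor $\partial_jF_i$, so (9) bounds it. All lower derivatives of $h$ are uniformly bounded by $C\|h\|_{H^{\sigma+\mu}}$, because $\mu+1>d/2$. Interpolation gives the remaining values of $\sigma$. ∎

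For $\sigma=l+\vartheta$, with an integer $l\ge0$ and $\vartheta\in[1,2)$, we norm $H^\sigma(\Omega)$ by $\|h\|_\sigma^2=\sum_{j\le l}\|D^jh\|_{H^\vartheta}^2$. Given $\sigma_0>d/2$, $\mu>\nu$ and $L\ge1$, write
$$\sigma_n=\sigma_0+n\mu=l_n+\vartheta_n,\qquad g_n(x)=g(\alpha^nx),$$
and define
$$\|g\|_*^2=\sum_{n\ge0}L^{2n}\|g_n\|_{\sigma_n}^2.\tag{10}$$
The functions with finite norm form a Hilbert space $\mathcal H_*$. It embeds in a Hölder space, so it has a continuous kernel.

The map $F_n(x)=\alpha^{-n-1}f(\alpha^nx)$ sends $\Omega$ into $\Omega$, and $(g\circ f)_n=g_{n+1}\circ F_n$. Consequently, $\|g\circ f\|_*\le(C_0/L)\|g\|_*$ provided that
$$\|h\circ F_n\|_{\sigma_n}\le C_0\|h\|_{\sigma_{n+1}}\tag{11}$$
holds at every index $n$ with $g_{n+1}\ne0$.

**Theorem 3.** (i) For every $\gamma>0$, there is a continuous kernel with $\|A_f\|\le\gamma$ for all $f\in\mathcal F_s$, whose RKHS contains every smooth function vanishing on the ball $|x|\le\alpha^{N_s}$.

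(ii) If $\tau<\tau_*$, then for every $\gamma>\alpha$ there is a continuous kernel with $\|A_f\|\le\gamma$ for all $f\in\mathcal G_\tau$. Its RKHS contains every polynomial vanishing at the origin, and $c|x|^2\le k(x,x)\le C|x|^2$.

*Proof.* (i) Let $N=N_s$, and let $\mathcal H$ consist of the functions in $\mathcal H_*$ that vanish for $|x|\le\alpha^N$. For these, $g_n=0$ when $n\ge N$, so (11) is needed only for $n\le N-2$. There is nothing to check if $N=1$. Otherwise, $d/2+(N-2)\nu<s$ by the definition of $N_s$, and we can choose $\sigma_0$ and $\mu$ with $\sigma_{N-2}\le s$. Lemma 3 gives (11). Now take $L\ge C_0/\gamma$.

(ii) Take $\sigma_0=d$ and a rational $\mu>\nu$ with $\tau\mu<a$. Only finitely many values $\vartheta_n$ occur.

*Step 1: The bound (11) holds uniformly in $n$ and $f$.* Lemma 3 covers any finite set of indices, so let $n$ be large. For $2\le j\le\sigma_n+2$, the inequality $j^2\le(j-1)(j+2)$ gives
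$$\|D^jF_n\|\le\frac M\alpha e^{\tau j^2-an(j-1)}\le\delta_n^{\,j-1},\qquad\delta_n:=\max\{1,M/\alpha\}\,e^{\tau(\sigma_n+4)-an}.$$
Also $\|DF_n\|\le1+\delta_n$. Since $\tau\mu<a$, the numbers $\delta_n$ decay exponentially, and we may assume $l_n^2\delta_n\le1/2$.

For $1\le l\le l_n$, Faà di Bruno's formula reads
$$D^l(h\circ F_n)=\sum_{j=1}^l(D^jh\circ F_n)\,B_{l,j}.$$
Here $B_{l,j}$ is a sum of tensor products of derivatives of $F_n$, one for each partition of $l$ elements into $j$ blocks. There are at most $l^{2(l-j)}$ such partitions. Each product has operator norm at most $(1+\delta_n)^l\delta_n^{l-j}$. Differentiating it $i\le2$ times gives at most $l^i$ terms, each of norm at most $(1+\delta_n)^l\delta_n^{l-j+i}$. Hence $\|B_{l,j}\|_{C^2}\le C2^{j-l}$.

Multiplication by an operator-valued $C^2$ function is bounded on vector-valued $H^1$ and $H^2$, with constants independent of the dimension of the values. By interpolation, the same holds on $H^{\vartheta_n}$. Applying Lemma 3 with $s=2$ to each component of $D^jh$, we obtain
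$$\|D^l(h\circ F_n)\|_{\vartheta_n}\le C\sum_{j=0}^l2^{j-l}\|D^jh\|_{\vartheta_n+\mu},\qquad0\le l\le l_n .$$
Young's inequality for sequences now gives
$$\|h\circ F_n\|_{\sigma_n}^2\le C\sum_{j\le l_n}\|D^jh\|_{\vartheta_n+\mu}^2\le C(\mu+2)\|h\|_{\sigma_{n+1}}^2 .$$
This is (11). Choose an integer $K\ge1$ with $L:=\alpha^{-K}\ge C_0/\alpha$. Then $A_f$ has norm at most $\alpha$ on $\mathcal H_*$. By (10) and the Sobolev embedding, every element of $\mathcal H_*$ is $o(|x|^K)$ at the origin and satisfies $|g(x)|\le C|x|^K\|g\|_*$.

*Step 2: Taylor remainders lie in $\mathcal H_*$.* Suppose that $|D^jq|\le C_1^{j+1}e^{\tau j^2}$ for all $j$, and that $q$ vanishes at the origin together with its derivatives up to order $K$. For $j\le K+1$, Taylor's theorem gives $|D^jq_n|\le C\alpha^{n(K+1)}$. For $j=K+1+i\le\sigma_n+2$ and large $n$,
$$|D^jq_n|\le C\alpha^{n(K+1)}\big(C_1e^{\tau(\sigma_n+K+3)-an}\big)^i\le C\alpha^{n(K+1)}2^{-i}.$$
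Thus $\|q_n\|_{\sigma_n}\le C\alpha^{n(K+1)}$ for all $n$. It follows that $\|q\|_*\le C$, with a constant that depends on $q$ only through $C_1$.

*Step 3: Adding polynomials.* Let $\mathcal V_j$ be the space of homogeneous polynomials of degree $j$, with norm $|D^jp|$. Set
$$\mathcal H=\mathcal V_1\oplus\dots\oplus\mathcal V_K\oplus\mathcal H_* .$$
The sum is direct by Step 1, and we declare it orthogonal.

For a unit vector $p\in\mathcal V_j$, Leibniz's rule gives $|D^l(p\circ f)|\le C^{l+1}e^{\tau l^2}$ for all $l$. By Step 2, $p\circ f$ is the sum of $p\circ Df(0)$, homogeneous terms of degrees $j+1,\dots,K$, and an element of $\mathcal H_*$. All of these are bounded uniformly in $f$.

So $A_f$ is block triangular. Its diagonal blocks have norm at most $\alpha$, and its other blocks are uniformly bounded. Multiply the norm of the $j$-th summand by $\kappa^j$, where $0<\kappa<1$. Then $\|A_f\|\le\alpha+C\kappa$, which is at most $\gamma$ for small $\kappa$. The bounds on $k(x,x)$ hold because $\mathcal H$ contains the coordinates and $|g(x)|\le C|x|\,\|g\|$. ∎

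The rate in (ii) cannot be taken below $\alpha$, since $x_1$ is an eigenfunction with eigenvalue $\alpha$ for $f(x)=\alpha x$. For $\gamma<1$, the operator Lyapunov equation $A_fPA_f^*-P=-I$ used in [1] has a unique bounded solution for every $f\in\mathcal G_\tau$. The function $\langle k_x,Pk_x\rangle$ is then a Lyapunov function comparable to $|x|^2$.

**Example 1.** Take $d=2$, $s=2$ and $\alpha=0.98$, so that $N_s=3$. In any RKHS invariant under $\mathcal F_2$, Theorem 2 gives $k_x=k_0$ for $|x|\le0.98^3\approx0.94$. Every kernel-quadratic function $\langle k_x,Pk_x\rangle$ is therefore constant on that disk. The condition $d\ge2$ is essential. On $[-1,1]$, the integration by parts in Lemma 3, with $Q=|g'|^2$, shows that $H^1$ is invariant under all $C^2$ self-maps.

## V. Conclusions

In dimension at least two, the contraction given by a decay certificate does not transfer to a system-independent RKHS at polynomial cost. Over a $C^s$ class with uniformly distributed states, norm-bounded models of normalized risk $\varepsilon^2$ need rank exponential in a power of $1/\varepsilon$, and such a rank suffices. Exact invariance forces all observables to be constant on the ball of radius $\alpha^{N_s}$, and on no larger ball. A common contractive realization containing the state exists below the derivative growth threshold $\tau_*$ and does not exist above it.

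Theorem 1 concerns the risk, and hence the guarantees derived from it. It does not bound from below the error of every method for estimating a Lyapunov function. Our lower bounds also do not cover kernels learned from the data, or classes with a uniform lower bound on the Jacobian determinant. The best exponent in Theorem 1 and the endpoint $\tau=\tau_*$ remain open.
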